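# The approximation error of non-overlapping mixtures of mean field distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference has an explicit objective, but it discards all dependence between blocks of variables. Mixing several mean field distributions restores some dependence, and the objective remains explicit if the components have non-overlapping supports. I ask how accurate such a mixture can be with $K$ components. For Gaussian posteriors and convex supports, I prove a lower bound given by ordinary mean field inference with an optimally chosen ridge added to the precision matrix. A construction attains each optimal ridge up to an error that depends on neither the covariance nor the sizes of the blocks. As a consequence, the classical limit of $\log K$ on the improvement over mean field becomes $\rho^2\log K$, where $\rho$ is the largest multiple correlation in the posterior. For a broad class of non-Gaussian posteriors and arbitrary product supports, I show that the best error has exact order $K^{-2/\tau}$, where $\tau$ is the fractional vertex cover number of the interaction graph. This determines the rate for spike-and-slab regression and for sparse probabilistic principal component analysis.

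## 1 Introduction

Variational inference (VI) replaces a posterior $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$, or equivalently maximizes the evidence lower bound (ELBo) [1]. Mean field VI uses product distributions. A long-standing way to improve on it is to use mixtures of products [2], but the entropy of a mixture usually has to be bounded or estimated numerically.

This difficulty disappears when the components have disjoint supports. Spence [3] showed that non-overlapping mixtures of exponential families are again exponential families, gave conditions for conjugacy, and suggested dividing a domain into pieces to gain flexibility. His applications use the construction one coordinate at a time, so the approximation is still a product. Applied to the whole parameter vector, it gives mixtures of products on disjoint boxes, which can express dependence. On finite state spaces these families were studied by Montúfar, Rauh and Ay [4], and they underlie the exact ELBo computations of Shih and Ermon [5].

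Little seems to be known about their accuracy. Jaakkola and Jordan [2] observed that any $K$-component mixture improves on mean field by at most $\log K$, and this remains the lower bound in recent work on spike-and-slab regression [6]. Decompositions of Gibbs measures into nearly independent parts give upper bounds on the mean field error [7, 8]. For discrete circuits, Leland and Choi [9] constructed distributions for which disjoint supports force exponential size. Closest in spirit to the present work is a result on communication: two parties holding correlated Gaussians can reduce their mutual information by at most the squared correlation per nat exchanged [10, 11]. That result concerns two blocks, partitions generated by protocols, and the other direction of the KL divergence.

Here, I study the best error of a non-overlapping mixture when the boxes, components and weights are all optimized. For Gaussian posteriors the answer is a log-determinant formula. The lower bound rests on an inverse Brascamp–Lieb inequality of Nakamura and Tsuji [12], and the construction uses the Poisson representation of Li and El Gamal [13]. For general analytic interactions I find the exact polynomial rate in $K$.

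Section 2 gives an example, Section 3 states the results, and Section 4 applies them to the two models of [3]. All proofs are in the Appendix.

## 2 A Motivating Example

Suppose that $d$ variables share one weak factor:
$$
p=\mathcal N(0,I+uu^T),\qquad u=d^{-1/2}(1,\dots,1)^T .
$$
The precision matrix is $I-uu^T/2$, so the mean field error is
$$
\tfrac12\log2+\tfrac d2\log\left(1-\tfrac1{2d}\right)\ \ge\ \tfrac12\log 2-\tfrac{d}{4d-2}.
$$
This exceeds $0.09$ for $d\ge20$. Two overlapping products remove most of the error. For $q=\frac12\mathcal N(u,I)+\frac12\mathcal N(-u,I)$, a Gaussian integral gives, in every dimension,
$$
\mathrm{KL}(q\|p)\le\log\int \frac{q^2}{p}=\log\frac{e^{1/3}+e^{-1}}{\sqrt3}<0.02 .
$$

One might expect a few non-overlapping components to do as well, and the $\log K$ bound does not rule this out. However, the squared multiple correlation of one coordinate with the others is
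$$
1-\left[\left(1+\tfrac1d\right)\left(1-\tfrac1{2d}\right)\right]^{-1}\le\tfrac1{2d}.
$$
By Corollary 2 and Theorem 4 below, $K$ non-overlapping products therefore improve on mean field by at most $(\log K)/(2d)$. For $d\ge 20$, reaching an error of $0.02$ requires $K\ge e^{0.14d}$. Non-overlapping mixtures thus obey a different trade-off from general mixtures, even for a Gaussian with condition number two.

## 3 The accuracy of non-overlapping mixtures

Write $x=(x_1,\dots,x_d)$, with $d\ge2$ blocks $x_i\in\mathbb R^{n_i}$. A *product* distribution makes the blocks independent. A *box* is a product $A_1\times\dots\times A_d$ of Borel sets. A *non-overlapping mixture* is $q=\sum_{k=1}^K\pi_kq_k$, where the $q_k$ are product distributions concentrated on pairwise disjoint boxes. Let $\Delta_K$ be the infimum of $\mathrm{KL}(q\|p)$ over such mixtures with at most $K$ components. Let $\Delta_K^{\rm cvx}$ be the same infimum with convex boxes, which for scalar blocks are products of intervals.

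Put $a_k=\mathrm{KL}(q_k\|p)$ and $H(\pi)=-\sum_k\pi_k\log\pi_k\le\log K$. Disjointness gives $\mathrm{KL}(q\|p)=\sum_k\pi_ka_k-H(\pi)$. Hence, for $0\le\lambda<1$,
$$
\min_\pi\big\{\mathrm{KL}(q\|p)+\lambda H(\pi)\big\}=-(1-\lambda)\log\sum_ke^{-a_k/(1-\lambda)} . \tag{1}
$$

I first consider a Gaussian $p$ with precision $\Lambda$ and covariance $\Sigma=\Lambda^{-1}$. Let $D$ be the block diagonal part of $\Lambda$, with blocks $D_i$, and assume $\Lambda\neq D$. A *ridge* is a block diagonal positive semidefinite matrix $T$. Define
$$
G(T)=\frac12\log\frac{\det(D+T)}{\det(\Lambda+T)},\qquad R(T)=\frac12\log\frac{\det(\Lambda+T)}{\det\Lambda}.
$$
If each block were measured with independent Gaussian noise of precision $T_i$, the measurements would carry $R(T)$ nats about $x$. The mean field error of the updated posterior would be $G(T)$. In particular, $G(0)=\Delta_1$. Set
$$
L(\lambda)=\min_T\{G(T)+\lambda R(T)\},\qquad \Phi(h)=\sup_{0<\lambda<1}\{L(\lambda)-\lambda h\}.
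$$
The minimum exists because $G\ge0$ and $R$ has compact sublevel sets. Call $T$ *optimal* if it attains the minimum for some $\lambda\in(0,1)$. An optimal ridge satisfies $\Phi(R(T))=G(T)$.

**Theorem 1.** *Let $p$ be Gaussian, and let $q_1,q_2,\dots$ be product distributions on disjoint convex boxes. Then for every $\lambda\in(0,1)$,*
$$
\sum_k\exp\left\{-\frac{\mathrm{KL}(q_k\|p)}{1-\lambda}\right\}\le\exp\left\{-\frac{L(\lambda)}{1-\lambda}\right\}. \tag{2}
$$
*Consequently, every mixture of these components satisfies $\mathrm{KL}(q\|p)\ge\Phi(H(\pi))$, and $\Delta_K^{\rm cvx}\ge\Phi(\log K)$.*

Inequality (2) plays the role that Kraft's inequality plays for prefix codes. A component with a good ELBo must occupy a definite share of a tempered posterior, and the shares of disjoint boxes sum to at most one.

The initial slope of $\Phi$ is a familiar quantity. Let $\rho^2$ be the smallest number with $(1-\rho^2)\Sigma_{ii}\preceq D_i^{-1}$ for all $i$. Thus $\rho$ is the largest canonical correlation between one block and the rest. For scalar blocks, $1/(1-\rho^2)$ is the largest variance inflation factor.

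**Corollary 2.** *For Gaussian $p$, every non-overlapping mixture on convex boxes satisfies*
$$
\Delta_1-\mathrm{KL}(q\|p)\le\rho^2H(\pi)\le\rho^2\log K .
$$
*For every $\Lambda$, the constant in the first inequality is the best possible, even among mixtures with two components.*

The next theorem shows that optimal ridges can be realized by actual mixtures. Write
$$
\varepsilon_d(h)=6\sqrt h+6d^2\big(5+\log(1+h)\big).
$$

**Theorem 3.** *Let $p$ be Gaussian, let $T$ be an optimal ridge, and put $h=R(T)$ and $K=\lfloor e^h\rfloor$. Then*
$$
G(T)\le\Delta_K^{\rm cvx}\le G(T)+\varepsilon_d(h).
$$
*The upper bound is achieved with components that are products of truncated Gaussians.*

The error term involves neither $\Lambda$ nor the block sizes, and is most useful when there are a few large blocks. A standard example is a Gaussian regression with $n$ responses sharing one design, with one block per predictor. Its precision has the form $\Lambda_0\otimes I_n$. When the partial correlations are nonnegative, the restrictions on the boxes and on $K$ can both be removed.

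**Theorem 4.** *Let $\Lambda=\Lambda_0\otimes I_n$, with $d$ blocks of size $n\ge1$, where $\Lambda_0$ has nonpositive off-diagonal entries. Let $G_0,R_0,\Phi_0$ be the functions above for $\Lambda_0$ with scalar blocks. Then Theorem 1 and Corollary 2 hold for arbitrary boxes. Moreover,*
$$
\Phi_0(h)=\min\{G_0(T):R_0(T)\le h\}\qquad(h\ge0),
$$
*and for every $K\ge1$,*
$$
n\,\Phi_0\!\left(\frac{\log K}{n}\right)\le\Delta_K\le\Delta_K^{\rm cvx}\le n\,\Phi_0\!\left(\frac{\log K}{n}\right)+\varepsilon_d(\log K).
$$

In particular, $\Delta_K/n\to\Phi_0(h)$ as $n\to\infty$ with $(\log K)/n\to h$. Changing the sign of a block does not alter the problem, so Theorem 4 also covers every $\Lambda_0$ whose graph is a tree. For two blocks with correlation $r$, both $G_0$ and $R_0$ depend only on $\det(D+T)$, and eliminating it gives
$$
\Phi_0(h)=\frac12\log\left(1+\frac{r^2}{1-r^2}e^{-2h}\right).
$$

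For a bivariate Gaussian this lower bound has order $K^{-2}$. The last theorem finds the exponent in general, without assuming that $p$ is Gaussian or even log-concave. Let the blocks be scalars, and let
$$
p(dx)\propto e^{-V(x)}\mu_1(dx_1)\cdots\mu_d(dx_d),
$$
where the measures $\mu_i$ may have atoms. The *interaction graph* has an edge $ij\in\mathcal E$ when $i\ne j$ and $\partial_i\partial_jV$ is not identically zero. Its fractional vertex cover number is
$$
\tau=\min\Big\{\sum_iv_i:\ v_i\ge0,\ \ v_i+v_j\ge1\text{ for all }ij\in\mathcal E\Big\}.
$$

**Theorem 5.** *Suppose that $V$ is real analytic with second derivatives of at most polynomial growth, that $p$ has moments of all orders, and that $\mathcal E\neq\varnothing$. Suppose also that each $\mu_i$, restricted to some open interval, has a density bounded between two positive constants. Then there are $c,C>0$, depending on $p$, such that for all $K\ge1$,*
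$$
cK^{-2/\tau}\le\Delta_K\le\Delta_K^{\rm cvx}\le CK^{-2/\tau}.
$$

The upper bound cuts coordinate $i$ at resolution $K^{-v_i/\tau}$, an allocation also used for parallel database joins [14]. The lower bound shows that no choice of boxes improves the exponent, including boxes with disconnected sides.

## 4 Applications

### 4.1 Polygenic Scores

The LDpred model [15], studied in [3], has $P$ effects with independent priors $p_0\delta_0+(1-p_0)\mathcal N(0,\sigma_1^2)$, where $0<p_0<1$. The likelihood is $\hat\beta\mid\beta\sim\mathcal N(\mathbf X\beta,\sigma_e^2\mathbf X)$, with $\mathbf X$ positive definite. Take $\mu_i$ to be the prior and
$$
V(\beta)=\frac{\beta^T\mathbf X\beta-2\hat\beta^T\beta}{2\sigma_e^2}.
$$
The likelihood is bounded, so the posterior has all moments and Theorem 5 applies. The edges are the pairs with $\mathbf X_{ij}\ne0$. If all positions are correlated, then $\tau=P/2$ and $\Delta_K\asymp K^{-4/P}$. If the graph is a star, then $\Delta_K\asymp K^{-2}$ for every $P$.

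The Gaussian results also apply within each set $S$ of nonzero effects. Let $w_S$ be the posterior probability of $S$. Given $S$, the posterior is Gaussian, with precision the corresponding principal submatrix of $\Lambda=\mathbf X/\sigma_e^2+I/\sigma_1^2$. Let $G_S$ be its mean field error. Using one product Gaussian for each $S$ gives the error $-\log\sum_Sw_Se^{-G_S}$ [6, Proposition 3].

Now allow several components for each $S$, on disjoint products of intervals in the active coordinates. Since $(\Lambda_{SS})^{-1}\preceq(\Lambda^{-1})_{SS}$, the multiple correlations given $S$ are at most the $\rho$ of $\Lambda$. The chain rule and Corollary 2 give
$$
\mathrm{KL}(q\|p)\ge-\log\sum_Sw_Se^{-G_S}-\rho^2H(k\mid S),
$$
where $H(k\mid S)$ is the conditional entropy of the component label. When $\rho$ is small, subdividing the slabs gains little.

### 4.2 Sparse Probabilistic PCA

The second model of [3] has $N$ observations $X_j\sim\mathcal N(\mathbf WZ_j,\sigma_e^2I_P)$, with Gaussian scores and spike-and-slab loadings. Here $V=\sum_j|X_j-\mathbf WZ_j|^2/(2\sigma_e^2)$ is a nonnegative polynomial, so Theorem 5 applies to fully factorized components.

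With one principal component, the interaction graph is complete bipartite between scores and loadings. Hence $\tau=\min(N,P)$ and
$$
\Delta_K\asymp K^{-2/\min(N,P)} .
$$
With $r\ge2$ principal components, each score vector and each row of $\mathbf W$ forms a clique of size $r$. Each clique needs total weight at least $r/2$, and putting weight $1/2$ everywhere is feasible. Hence $\Delta_K\asymp K^{-4/(r(N+P))}$.

## 5 Discussion

Non-overlapping mixtures keep the ELBo explicit, and the results here measure what that restriction costs. For a Gaussian posterior, splitting into convex boxes is effective when some block is well predicted by the others. It is ineffective when dependence is spread thinly over many blocks, although Section 2 shows that overlapping components can then work well.

Three questions remain unresolved. First, I removed convexity from Theorem 1 only in the setting of Theorem 4. Second, for general $\Lambda$, Theorem 3 covers only the values of $h$ reached by optimal ridges. Third, its error term is too large to determine the whole curve for scalar blocks. In that case the sharp results are the constant in Corollary 2 and the exponent in Theorem 5.

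The theorems concern the best member of the variational family and say nothing about the time needed to find it. In particular, the truncated Gaussians in Theorem 3 need not have normalizing constants in closed form.

## Broader Impact

This work is theoretical. It identifies settings in which a richer variational family still leaves substantial error, which matters when approximate posteriors are used to report uncertainty in genetic risk.

---

## A Proof of Theorem 1

In Appendices A–D, I translate $p$ to have mean zero and write $\theta=1-\lambda$ and $n_+=\sum_in_i$. I use the following special case of [12, Theorem 2.4].

> Let $Q$ be symmetric, let $\alpha>0$, and let $D_i\succ0$. For probability densities $f_i$ on $\mathbb R^{n_i}$, put
> $$\mathcal I(f)=\int e^{y^TQy}\prod_if_i(y_i)^\alpha\,dy .$$
> The infimum of $\mathcal I$ over mean-zero densities for which each $f_i(y)e^{y^TD_iy/2}$ is log-concave equals its infimum over the Gaussian densities $\mathcal N(0,(D_i+T_i)^{-1})$ with $T_i\succeq0$.

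*Proof of Theorem 1.* Take $\alpha=1/\theta$ and $Q=-\alpha(\Lambda-D)/2$. With $\kappa=(2\pi)^{-n_+(\alpha-1)/2}\alpha^{-n_+/2}$, Gaussian integration gives $\int p^\alpha=\kappa(\det\Lambda)^{(\alpha-1)/2}$. For the Gaussian inputs above it gives
$$
\mathcal I(f)=\kappa\,\frac{\det(D+T)^{\alpha/2}}{\det(\Lambda+T)^{1/2}}=e^{\alpha(G(T)+\lambda R(T))}\int p^\alpha ,
$$
because $\alpha\lambda=\alpha-1$. Every $f$ admitted by the quoted theorem therefore satisfies
$$
\mathcal I(f)\ge e^{\alpha L(\lambda)}\int p^\alpha . \tag{3}
$$

Boxes of zero volume contribute nothing to (2). Let $B=\prod_iA_i$ be a convex box of positive volume, and let $a$ be the infimum of $\mathrm{KL}(\cdot\|p)$ over products on $B$. This infimum is attained. Indeed, the products on $\overline B$ form a weakly closed set, $\mathrm{KL}(\cdot\|p)$ has weakly compact sublevel sets, and the boundary of $B$ is null.

Let $m$ be the mean of a minimizer. Each factor is optimal given the others, so its density is proportional to
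$$
\mathbb I\{x_i\in A_i\}\exp\Big\{-\tfrac12x_i^TD_ix_i-x_i^T\sum_{j\ne i}\Lambda_{ij}m_j\Big\}. \tag{4}
$$
The density $f_i$ of $y_i=x_i-m_i$ is then proportional to $\exp\{-\frac12y_i^TD_iy_i-y_i^T(\Lambda m)_i\}$ on the convex set $A_i-m_i$. It has mean zero, so (3) applies. For $y\in B-m$ and some constant $b$,
$$
p(m+y)=b\,e^{-y^T(\Lambda-D)y/2}\prod_if_i(y_i).
$$
Take logarithms and integrate against $\prod_if_i$. The quadratic term has expectation zero, so $b=e^{-a}$. Hence
$$
\int_Bp^\alpha=e^{-\alpha a}\,\mathcal I(f)\ge e^{\alpha(L(\lambda)-a)}\int p^\alpha .
$$
Summing over the disjoint boxes proves (2). By (1), $\mathrm{KL}(q\|p)+\lambda H(\pi)\ge L(\lambda)$ for every $\lambda$. The remaining claims follow because $\Phi$ is nonincreasing. ∎

## B Proof of Corollary 2

*Proof.* After a linear change of variables in each block, $D=I$. Let $\lambda\ge\rho^2$, so that $\Sigma_{ii}\preceq I/\theta$. Fischer's determinant inequality and Bernoulli's inequality give
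$$
e^{2R(T)}=\det(I+T^{1/2}\Sigma T^{1/2})\le\prod_i\det(I+T_i/\theta)\le\det(I+T)^{1/\theta}.
$$
Therefore
$$
G(T)+\lambda R(T)-G(0)=\tfrac12\log\det(I+T)-\theta R(T)\ge0 .
$$
Thus $L(\lambda)=G(0)$, and Theorem 1 with $\lambda=\rho^2$ gives the inequality.

For sharpness I place one cut far in the tail, as in low-resolution quantization [16]. Fix $0<\lambda<\rho^2$ and put $s=1/(1-\rho^2)$, so that $s\theta>1$. Some $\Sigma_{ii}$ has a unit eigenvector $u$ with eigenvalue $s$. Extend $u$ by zero to the other blocks. The sets $\{u^Tx\le b\}$ and $\{u^Tx>b\}$ are then convex boxes.

Let $q_1$ be $\mathcal N(0,I)$ conditioned on the first box. Only one block has nonzero mean, so
$$
a_1=G(0)-\log\mathbb P(\xi\le b),\qquad \xi\sim\mathcal N(0,1).
$$
Let $q_2$ be $\mathcal N(b\Sigma u/s,I)$ conditioned on the second box. Its mean is $b\Sigma u/s+\sqrt{2/\pi}\,u$, and its centered law does not depend on $b$. Hence $a_2=b^2/(2s)+O(b)$ as $b\to\infty$. For large $b$,
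$$
\sum_{k=1}^2e^{-(a_k-G(0))/\theta}\ge1-\theta^{-1}e^{-b^2/2}+e^{-b^2/(2s\theta)-O(b)}>1 .
$$
By (1), suitable weights give $G(0)-\mathrm{KL}(q\|p)>\lambda H(\pi)$. ∎

## C Proof of Theorem 3

*Proof.* The lower bound follows from Theorem 1, since $\Phi(\log K)\ge\Phi(h)=G(T)$.

For the upper bound, let $T$ minimize $G+\lambda R$, and put $S=(\Lambda+T)^{-1}$. The gradient of $2(G+\lambda R)$ with respect to $T_i$ is
$$
E_i=(D_i+T_i)^{-1}-\theta S_{ii}.
$$
Optimality over the positive semidefinite cone gives
$$
E_i\succeq0,\qquad E_iT_i=0. \tag{5}
$$

**The boxes.** Let $X\sim\mathcal N(0,\theta\Sigma)$, and consider conditionally independent measurements $U_i\sim\mathcal N(T_i^{1/2}X_i,\theta I)$. Then $I(X;U)=h$. Given $U$, the law of $X$ is $\mathcal N(m,\theta S)$, where $m=\mathbb E[X\mid U]$.

I generate each $U_i$ by the Poisson functional representation. Let $r_i$ be the marginal density of $U_i$. Let $\omega_i=(t_{ij},u_{ij})_{j\ge1}$ be a unit-rate Poisson process on the positive half-line, with independent marks drawn from $r_i$. The $\omega_i$ are independent of each other and of $X$. Let $J_i$ be the first index minimizing
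$$
\log t_{ij}+\log r_i(u_{ij})+\frac{|u_{ij}-T_i^{1/2}X_i|^2}{2\theta}, \tag{6}
$$
and set $U_i=u_{iJ_i}$. By [13, Theorem 1 and its proof], $U_i$ has the required conditional law, and
$$
H(J_i)\le I(X_i;U_i)+\log\big(1+I(X_i;U_i)\big)+4. \tag{7}
$$
That bound is stated in bits and implies the same bound in nats.

Differences between the expressions (6) are affine in $X_i$. Given $\omega$, the values of $J=(J_1,\dots,J_d)$ therefore correspond to disjoint convex boxes. Side $i$ of each box is invariant under translation by $\ker T_i$.

Put $W_i=(\omega_i,J_i)$, $W=(\omega,J)$ and $\delta=I(X;W\mid U)$. Since $U$ is a function of $W$,
$$
H(J\mid\omega)=I(X;W)=h+\delta. \tag{8}
$$
Given $(X,U)$, the $W_i$ are independent, and the law of $W_i$ depends only on $(X_i,U_i)$. Together with (7) and $I(X_i;U_i)\le h$, this gives
$$
\delta\le\sum_iI(X_i;W_i\mid U_i)=\sum_i\big[H(J_i\mid\omega_i)-I(X_i;U_i)\big]\le d\big(4+\log(1+h)\big). \tag{9}
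$$

**The components.** Let $Y_i=X_i+\xi_i$, where the $\xi_i\sim\mathcal N(0,E_i)$ are independent of everything else. By (5), $\xi_i\in\ker T_i$, so $Y$ lies in the same box as $X$. Also,
$$
Y_i\mid U\sim\mathcal N\big(m_i,(D_i+T_i)^{-1}\big).
$$
Given $\omega$, let $\pi_j=\mathbb P(J=j\mid\omega)$, and let $q_j$ be the product of the laws of the $Y_i$ given $\omega$ and $J=j$. Write $a_j=\mathrm{KL}(q_j\|p)$.

The mean of $q_J$ is $\mathbb E[X\mid W]=m+e$, where $\mathbb E[e\mid U]=0$. Treating the diagonal and off-diagonal blocks of $\Lambda$ separately,
$$
\mathbb E\int x^T\Lambda x\,dq_J=\mathbb E[m^T\Lambda m]+\operatorname{tr}\big(D(D+T)^{-1}\big)+\mathbb E[e^T(\Lambda-D)e].
$$
By (5),
$$
\mathbb E[m^T\Lambda m]=\theta\operatorname{tr}\big(\Lambda(\Sigma-S)\big)=\theta\operatorname{tr}(TS)=\operatorname{tr}\big(T(D+T)^{-1}\big),
$$
so the first two terms sum to $n_+$. Any law with mean $m+e$ has KL divergence at least $e^T(\Lambda+T)e/(2\theta)$ from $\mathcal N(m,\theta S)$. Applying this to the law of $X$ given $W$ bounds the third term by $2\theta\delta$.

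Write $\mathsf h$ for differential entropy. Data processing gives $I(Y_i;W\mid U)\le\delta$, so
$$
\mathsf h(Y_i\mid W)\ge\tfrac{n_i}2\log(2\pi e)-\tfrac12\log\det(D_i+T_i)-\delta .
$$
Combining the quadratic and entropy estimates,
$$
\mathbb E\,a_J\le\frac12\log\frac{\det(D+T)}{\det\Lambda}+(\theta+d)\delta=G(T)+h+(\theta+d)\delta. \tag{10}
$$

**Keeping at most $K$ components.** Let $Z=a_J+\theta\log\pi_J-L(\lambda)$. Equations (8) and (10) give $\mathbb EZ\le d\delta$. Applying (2) for each $\omega$ gives $\mathbb Ee^{-Z/\theta}\le1$. The negative part of $Z$ therefore has mean at most one, and $\mathbb EZ_+\le d\delta+1$.

Next, $-\log\pi_J$ is the log likelihood ratio, evaluated at $X$, of the law of $X$ given $W$ to its marginal law. Split it as $\iota+\iota'$, where $\iota$ compares the law given $U$ with the marginal law, and $\iota'$ compares the law given $W$ with the law given $U$. Since $\mathbb E\iota'=\delta$ and $\mathbb Ee^{-\iota'}\le1$, it follows that $\mathbb E|\iota'|\le\delta+2$. If $c_l$ are the canonical correlations of the Gaussian pair $(X,U)$, then $\mathbb E\iota=h$ and
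$$
\operatorname{Var}\iota=\sum_lc_l^2\le-\sum_l\log(1-c_l^2)=2h .
$$
Consequently,
$$
\mathbb E\big[Z_++|\log\pi_J+h|\big]\le\eta:=\sqrt{2h}+(d+1)\delta+3 .
$$

Fix an $\omega$ for which the conditional expectation is at most $\eta$. By Markov's inequality, the indices with $Z_++|\log\pi_j+h|\le2\eta$ have total weight at least $1/2$. Each has $\pi_j\le e^{-h+2\eta}$, so there are at least $\frac12e^{h-2\eta}$ of them. Each also satisfies
$$
a_j\le L(\lambda)+\theta h+2\eta=G(T)+h+2\eta .
$$
Keep $K$ of them, or all of them if there are fewer, and give them equal weights. Since $K\ge e^h/2$, the resulting mixture satisfies
$$
\mathrm{KL}(q\|p)\le G(T)+4\eta+\log2\le G(T)+\varepsilon_d(h),
$$
by (9) and $d\ge2$. Finally, replacing each component by the best product on its box cannot increase the error. By (4), the new factors are truncated Gaussians. ∎

## D Proof of Theorem 4

Every coupling of the factors of a component is concentrated on the same box as the component. I use this freedom to choose a convenient dependence between the blocks, as in Sato's bound for broadcast channels [17]. The following lemma supplies the coupling. See [18] for related Gaussian comparisons.

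**Lemma 6.** *Let $f_1,\dots,f_d$ be mean-zero densities on $\mathbb R^n$ with finite second moments and finite entropies $\frac n2\log(2\pi e\sigma_i^2)$. Let $C$ be a positive definite correlation matrix with nonnegative entries. Then there is a random vector $X$ with $X_i\sim f_i$ such that*
$$
\mathrm{KL}\Big(\operatorname{law}(X)\,\Big\|\,\prod_if_i\Big)\le-\frac n2\log\det C,\qquad\mathbb E[X_i^TX_j]\ge nC_{ij}\sigma_i\sigma_j\quad\text{for all }i,j.
$$

*Proof.* Let $g\sim\mathcal N(0,C\otimes I_n)$. Put $X_i=\nabla\varphi_i(g_i)$, where $\varphi_i$ is convex and $\nabla\varphi_i$ is the Brenier map from $\mathcal N(0,I_n)$ to $f_i$. The first inequality is data processing.

By [19, Theorem 4.4], the standard Gaussian density equals $f_i(\nabla\varphi_i)\det\nabla^2\varphi_i$ almost everywhere. Here $\nabla^2\varphi_i$ is the absolutely continuous part of the distributional Hessian. Taking logarithms and expectations gives
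$$
\mathbb E\log\det\nabla^2\varphi_i(g_i)=n\log\sigma_i .
$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and put $F_i=P_t\nabla\varphi_i$ for $t>0$. This map is smooth, has mean zero, and has a square-integrable symmetric Jacobian. The singular part of the Hessian of a convex function is positive semidefinite, so $\nabla F_i\succeq e^{-t}P_t(\nabla^2\varphi_i)$. Concavity of $\log\det$ then gives $\mathbb E\log\det\nabla F_i(g_i)\ge n(\log\sigma_i-t)$.

Let $z,z_r$ be jointly Gaussian standard vectors with cross-covariance $rI_n$. The Gaussian interpolation formula gives
$$
\mathbb E[F_i(g_i)^TF_j(g_j)]=\int_0^{C_{ij}}\mathbb E\operatorname{tr}\big(\nabla F_i(z)\nabla F_j(z_r)\big)\,dr .
$$
For positive semidefinite matrices, $\operatorname{tr}(AB)\ge n(\det A\det B)^{1/n}$. By Jensen's inequality, the integrand is therefore at least $ne^{-2t}\sigma_i\sigma_j$. Let $t\downarrow0$, using $F_i\to\nabla\varphi_i$ in $L^2$. ∎

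*Proof of Theorem 4.* Rescale so that $\Lambda_0$ has unit diagonal. Fix $\lambda\in(0,1)$, let $T=\operatorname{diag}(t_i)$ minimize $G_0+\lambda R_0$, and call the minimum $L_0(\lambda)$. Let $E$ be the diagonal matrix from (5). Define
$$
M=(\theta\Lambda_0^{-1}+E)^{-1},\qquad\Gamma=\theta(\Lambda_0+T)^{-1}+E .
$$
Then $\Gamma_{ii}=1/(1+t_i)$ and $\theta M\preceq\Lambda_0$. Because $ET=TE=0$, we have $(I+\Lambda_0^{-1}T)\Gamma=M^{-1}$ and $M^{-1}T/\theta=\Lambda_0^{-1}T$. These identities give $\Gamma^{-1}=M+T/\theta$, and hence
$$
\log\det(M\Gamma)=-2R_0(T),\qquad\big((I-\theta M)\Gamma\big)_{ii}=\lambda. \tag{11}
$$

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus $\Gamma$ has nonnegative entries. For any positive diagonal $E$,
$$
(\theta\Lambda_0^{-1}+E)^{-1}=E^{-1}-E^{-1}(\Lambda_0/\theta+E^{-1})^{-1}E^{-1}
$$
has nonpositive off-diagonal entries, and by continuity so does $M$. Since $\theta M_{ii}\le1$, all entries of $I-\theta M$ are nonnegative.

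**An inequality for one component.** Let $q$ be any product with $\mathrm{KL}(q\|p)<\infty$, and let $m$ be its mean. Apply Lemma 6 to its centered factors, with $C$ the correlation matrix of $\Gamma$. Let $\nu$ be the law of $m+X$, and put $\gamma=\mathcal N(0,M^{-1}\otimes I_n)$. Then
$$
\begin{aligned}
2\,\mathrm{KL}(q\|p)&=m^T\Lambda m+\sum_i\mathbb E|X_i|^2-n\Big(\log\det\Lambda_0+d+\sum_i\log\sigma_i^2\Big),\\
2\,\mathrm{KL}(\nu\|\gamma)&\le m^T(M\otimes I_n)m+\sum_{i,j}M_{ij}\mathbb E[X_i^TX_j]-n\Big(\log\det(MC)+d+\sum_i\log\sigma_i^2\Big).
\end{aligned}
$$
Subtract $\theta$ times the second line from the first. The term in $m$ is nonnegative because $\theta M\preceq\Lambda_0$. The second moments have coefficients $(I-\theta M)_{ij}\ge0$, so Lemma 6 bounds them below. Thus $\mathrm{KL}(q\|p)-\theta\,\mathrm{KL}(\nu\|\gamma)\ge\frac n2\Psi(\sigma)$, where
$$
\Psi(\sigma)=\theta\log\det(MC)-\log\det\Lambda_0-\lambda d-\lambda\sum_i\log\sigma_i^2+\sum_{i,j}(I-\theta M)_{ij}C_{ij}\sigma_i\sigma_j .
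$$
The coefficients in the last sum are nonnegative, so $\Psi$ is convex in $(\log\sigma_i)_i$. By (11), its gradient vanishes at $\sigma_i^2=\Gamma_{ii}$. Its value there is
$$
-2\theta R_0(T)-\log\det\Lambda_0+\sum_i\log(1+t_i)=2L_0(\lambda).
$$
Therefore
$$
\mathrm{KL}(q\|p)-\theta\,\mathrm{KL}(\nu\|\gamma)\ge nL_0(\lambda). \tag{12}
$$
If $q$ is concentrated on a box $B$, then so is $\nu$, and $\mathrm{KL}(\nu\|\gamma)\ge-\log\gamma(B)$. Exponentiating (12) and summing over disjoint boxes proves (2) for arbitrary boxes, with $nL_0$ in place of $L$.

**The identity $L=nL_0$.** The ridge $T\otimes I_n$ shows that $L\le nL_0$. Conversely, let $T'$ be any ridge for $\Lambda$. Take $q=\mathcal N(0,(I+T')^{-1})$ and $b=\frac12\int x^TT'x\,dq$. Direct calculation gives $\mathrm{KL}(q\|p)+b=G(T')+R(T')$. The coupling $\nu$ has the same block marginals as $q$, so the Gibbs variational principle gives
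$$
\mathrm{KL}(\nu\|\gamma)+b/\theta\ge-\log\int e^{-x^TT'x/(2\theta)}d\gamma\ge R(T').
$$
The last step uses $M^{-1}\succeq\theta\Lambda_0^{-1}$. Now (12) yields $G(T')+\lambda R(T')\ge nL_0(\lambda)$.

Hence $L=nL_0$, $\Phi(nh)=n\Phi_0(h)$, and $T\otimes I_n$ is optimal. This proves Theorem 1 for arbitrary boxes, and Corollary 2 follows as before.

**Every $h\ge0$ is reached by an optimal ridge.** Put $y_i=\log(1+t_i)\ge0$, and let $A_y$ have entries $(I-\Lambda_0)_{ij}e^{-(y_i+y_j)/2}$. This matrix is entrywise nonnegative and $I-A_y\succ0$. Its spectral radius is therefore below one, by the Perron–Frobenius theorem. So
$$
G_0=-\tfrac12\log\det(I-A_y)=\tfrac12\sum_{k\ge2}\frac{\operatorname{tr}A_y^k}{k}.
$$
Each trace is a nonnegative combination of exponentials of linear functions of $y$. It follows that $G_0+\lambda R_0=\theta G_0+\frac\lambda2\sum_iy_i+\text{const}$ is convex in $y$. The values of $R_0$ on its minimizers thus form a compact interval $I_\lambda$.

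By Appendix B, $0\in I_\lambda$ for $\lambda\ge\rho^2$. As $\lambda\downarrow0$ we have $L_0(\lambda)\to0$, because $G_0(tI)\to0$ as $t\to\infty$. Since $G_0$ is continuous and strictly positive, $\min I_\lambda\to\infty$.

Fix $h\ge0$. The sets $\{\lambda:\min I_\lambda\le h\}$ and $\{\lambda:\max I_\lambda\ge h\}$ are nonempty and cover $(0,1)$. Both are relatively closed, because minimizers are locally bounded in $\lambda$ and limits of minimizers are minimizers. The sets must therefore intersect, so some optimal $T$ has $R_0(T)=h$.

This $T$ has $G_0(T)=\Phi_0(h)$, while every ridge with $R_0\le h$ has $G_0\ge\Phi_0(h)$ by definition. That proves the formula for $\Phi_0$. Taking $h=(\log K)/n$ and applying Theorem 3 to $T\otimes I_n$ gives the upper bound on $\Delta_K^{\rm cvx}$. ∎

## E Proof of Theorem 5

*Proof.* Write $p_B$ for $p$ conditioned on $B$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

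**Upper bound.** For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$, and let $M_z$ be the supremum of the absolute mixed second derivatives of $V$ on $Q_z$. Consider a product of intervals $B\subset Q_z$ with $p(B)>0$, corner $o$ and side lengths $\ell_i$. Define
$$
r(x)=V(x)-V(o)-\sum_i\big[V(o+(x_i-o_i)e_i)-V(o)\big].
$$
Differentiating along the segment from $o$ to $x$ gives $|r|\le M_z\sum_{ij\in\mathcal E}\ell_i\ell_j$ on $B$. The distribution $q_B\propto e^rp_B$ is a product, and Hoeffding's lemma gives
$$
\mathrm{KL}(q_B\|p_B)=\mathbb E_{q_B}r+\log\mathbb E_{q_B}e^{-r}\le\tfrac12M_z^2\Big(\sum_{ij\in\mathcal E}\ell_i\ell_j\Big)^2. \tag{13}
$$

Let $v$ be an optimal fractional vertex cover. Choose $w_z\propto(1+|z|)^{-d-1}$ summing to one, and put $b_z=Kw_z$. Discard the cubes with $b_z<1$. In each remaining cube, cut side $i$ into $\lfloor b_z^{v_i/\tau}\rfloor$ equal intervals. This creates at most $b_z$ boxes in that cube, and at most $K$ in total. For each edge, $\ell_i\ell_j\le4b_z^{-1/\tau}$.

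The discarded mass $\eta$ is at most $\sum_zp(Q_z)b_z^{-2/\tau}\le CK^{-2/\tau}$, because $p$ has all moments. Give each retained $q_B$ the weight $p(B)/(1-\eta)$. By (13), for large $K$,
$$
\mathrm{KL}(q\|p)\le-\log(1-\eta)+\frac{C}{1-\eta}\sum_zp(Q_z)M_z^2b_z^{-2/\tau}\le CK^{-2/\tau},
$$
since $M_z$ grows at most polynomially. A single cube of positive mass shows that $\Delta_1^{\rm cvx}<\infty$, which covers the remaining $K$.

**Lower bound: localization.** Finitely many nonzero analytic functions have a common nonvanishing point in every open set. I can therefore choose a compact cube $Q$, of side at most one, with two properties. First, $|\partial_i\partial_jV|\ge c$ on $Q$ for every edge. Second, on the corresponding side of $Q$, each $\mu_i$ has a density between $c$ and $C$.

Let $q$ be a non-overlapping mixture with at most $K$ components. If $q(Q)\le p(Q)/2$, data processing gives $\mathrm{KL}(q\|p)\ge c$. Otherwise, the chain rule gives
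$$
\mathrm{KL}(q\|p)\ge\tfrac12p(Q)\,\mathrm{KL}(q_Q\|p_Q).
$$
Since $q_Q$ is again a non-overlapping mixture with at most $K$ components, it suffices to prove the bound for $p_Q$.

**Lower bound: one box.** Let $B=\prod_iA_i\subset Q$ have positive volume, and write $\ell_i\le1$ for the Lebesgue measure of $A_i$. I claim that every product $f$ on $B$ satisfies
$$
\mathrm{KL}(f\|p_B)\ge c\,p_Q(B)^{2/\tau}. \tag{14}
$$
One sweep of coordinate ascent cannot increase the left side. I may therefore assume that
$$
f_i(dx_i)\propto\mathbb I\{x_i\in A_i\}e^{-V_i(x_i)}\mu_i(dx_i),\qquad|V_i|\le\sup_Q|V| .
$$
Then $f_i$ has density at most $C/\ell_i$, so its variance is at least $c\ell_i^2$. Also, $\psi=\log(df/dp_B)$ satisfies $|\psi|\le C$ and differs from $V$ by a sum of functions of single coordinates. Boundedness gives
$$
\mathrm{KL}(f\|p_B)=\mathbb E_f[\psi+e^{-\psi}-1]\ge c\,\mathbb E_f\psi^2 .
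$$

Fix an edge $ij$. Draw $x\sim f$, and independently draw $x_i'\sim f_i$ and $x_j'\sim f_j$. Suppressing the other coordinates, put
$$
\zeta=\psi(x_i,x_j)-\psi(x_i',x_j)-\psi(x_i,x_j')+\psi(x_i',x_j').
$$
The single-coordinate terms cancel, so $\zeta$ is, up to sign, the integral of $\partial_i\partial_jV$ over a rectangle in $Q$. That derivative has constant sign on $Q$, so $|\zeta|\ge c|x_i-x_i'||x_j-x_j'|$. Each of the four arguments of $\psi$ has law $f$, and hence
$$
16\,\mathbb E_f\psi^2\ge\mathbb E\zeta^2\ge c\,\ell_i^2\ell_j^2 .
$$

By linear programming duality, there are edge weights $y_{ij}\ge0$ of total weight $\tau$ whose sum at each vertex is at most one. Since $\ell_i\le1$,
$$
\Big(\max_{ij\in\mathcal E}\ell_i\ell_j\Big)^\tau\ge\prod_{ij\in\mathcal E}(\ell_i\ell_j)^{y_{ij}}\ge\prod_i\ell_i\ge c\,p_Q(B).
$$
The last three inequalities prove (14).

**Lower bound: summing over boxes.** Let $B_k$ be the boxes of $q_Q$. Put $p_k=p_Q(B_k)$ and $s=\sum_kp_k\le1$. A component $f$ on $B_k$ satisfies $\mathrm{KL}(f\|p_Q)=\mathrm{KL}(f\|p_{B_k})-\log p_k$. Equation (1) with $\lambda=0$, followed by (14) and Jensen's inequality, gives
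$$
e^{-\mathrm{KL}(q_Q\|p_Q)}\le\sum_kp_ke^{-cp_k^{2/\tau}}\le s-c\sum_kp_k^{1+2/\tau}\le s-c\,s^{1+2/\tau}K^{-2/\tau}.
$$
The right side is at most $1/2$ if $s\le1/2$, and at most $1-cK^{-2/\tau}$ otherwise. In both cases $\mathrm{KL}(q_Q\|p_Q)\ge cK^{-2/\tau}$. ∎
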